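# ROUNDING ERRORS IN MINRES AND THE SECOND SMALLEST EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite precision, MINRES for a symmetric system $Ax=b$ may stagnate at a relative residual of the order of the machine precision times $\kappa^2$, where $\kappa$ is the condition number. We ask which spectra allow this loss, and we find that it takes two small eigenvalues. With the eigenvalues ordered by increasing modulus, let
$$\chi=\max\{1,\ |\lambda_n|\max_i(\lambda_i-\lambda_1)^2/|\lambda_i|^3\}\le 4|\lambda_n/\lambda_2|.$$
Let $\varepsilon$ be the accuracy of the basic operations, and assume that $\varepsilon\kappa$ is below an inverse polynomial in the number of steps $k$. We prove that the true residual norm of unpreconditioned MINRES is bounded, up to a polynomial in $k$, by the recursively computed one plus $(\varepsilon\chi+(\varepsilon\kappa)^3)\|A\|\|x\|$. All rounding errors are included, and no orthogonality of the Lanczos vectors is assumed.

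The cubic term disappears if the iteration is stopped in time. Under the same assumption, MINRES stopped in this way is backward stable for matrices with one isolated small eigenvalue. In the standard model of rounding errors, the sum of the two terms is attained in order of magnitude for every prescribed set of eigenvalues whose condition number is at most the reciprocal of the machine precision.

**Key words.** linear systems, MINRES, attainable accuracy, Lanczos process, backward stability

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction.

Let $A$ be a real, symmetric, nonsingular matrix of order $n$, let $b\ne0$, and let $x=A^{-1}b$. Started at $x_0=0$, MINRES [10] selects the vector $x_k$ in
$$\mathcal K_k=\operatorname{Span}\{b,Ab,\dots,A^{k-1}b\}$$
for which $r_k=b-Ax_k$ has the least norm. We denote this norm by $\rho_k$. The Lanczos process supplies an orthonormal basis $V_k=[v_1,\dots,v_k]$ and a $k+1$ by $k$ tridiagonal matrix $\underline T_k$ with $AV_k=V_{k+1}\underline T_k$. Givens rotations reduce $\underline T_k$ to an upper triangular matrix $R_k$, and the iterate is formed as
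$$x_k=W_kz,\qquad W_k=[w_1,\dots,w_k]=V_kR_k^{-1}.\tag{1}$$
Figure 1 gives the details. It is the implementation studied in [11], written with indices.

```
ρ_0 = ‖b‖,  v_1 = b/ρ_0,  x_0 = v_0 = w_0 = w_{-1} = 0
β_0 = 0,  c_0 = -1,  s_0 = c_{-1} = s_{-1} = 0
for j = 1, 2, ... do
   f = A v_j - β_{j-1} v_{j-1},  α_j = v_j^T f,  f ← f - α_j v_j
   β_j = ‖f‖,  v_{j+1} = f/β_j     (if β_j = 0: v_{j+1} = 0, last step)
   R_{j-2,j} = s_{j-2} β_{j-1}
   R_{j-1,j} = s_{j-1} α_j - c_{j-1} (c_{j-2} β_{j-1})
   γ_j = -s_{j-1} (c_{j-2} β_{j-1}) - c_{j-1} α_j
   R_{jj} = sqrt(γ_j^2 + β_j^2),  c_j = γ_j/R_{jj},  s_j = β_j/R_{jj}
   w_j = (v_j - R_{j-2,j} w_{j-2} - R_{j-1,j} w_{j-1}) / R_{jj}
   z_j = ρ_{j-1} c_j,  x_j = x_{j-1} + z_j w_j,  ρ_j = s_j ρ_{j-1}
end for
```
FIG. 1. *The* MINRES *algorithm.*

Paige and Saunders [10] already suspected that (1) is vulnerable when $R_k$ is ill conditioned. Sleijpen, van der Vorst, and Modersitzki [11] identified the mechanism. Rounding errors in the recurrence for the $w_j$ contribute up to a modest multiple of
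$$\mathbf u\,\kappa\,\|A\|\|x\|\le \mathbf u\,\kappa^2\|b\|\tag{2}$$
to the residual, where $\mathbf u$ is the machine precision and $\kappa$ is the condition number of $A$. Their experiments reach this level, and they showed that diagonal matrices are exempt. Choi, Paige, and Saunders [2, section 3.5] observed the same stagnation, and sometimes an increase, of the true residual. Their MINRES-QLP method is designed to avoid it, with more work and storage per step. For the attainable accuracy of related methods, see [5, 6]. We know of no refinement of (2) that uses more of the spectrum than $\kappa$.

Every test matrix in [11] has exactly *two* tiny eigenvalues, although one would be enough to make $\kappa$ large. This suggests the following questions.

• Can a single tiny eigenvalue cause the loss of accuracy in (2)?

• If two are needed, how far apart must they be? This question cannot be avoided, because the finite precision Lanczos process treats every eigenvalue as a tight cluster [4].

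• Can further iteration spoil an approximation that is already accurate?

To state the answers, we order the eigenvalues so that $|\lambda_1|\le\dots\le|\lambda_n|$, and we define
$$\chi\equiv\max\Big\{1,\ \|A\|\max_i\frac{(\lambda_i-\lambda_1)^2}{|\lambda_i|^3}\Big\}.\tag{3}$$
We always have $\chi\le4\|A\|/|\lambda_2|$. If $|\lambda_2|\ge2|\lambda_1|$, or if $\lambda_1\lambda_2<0$, then $\chi$ is of the order $\|A\|/|\lambda_2|$. An eigenvalue that is close to $\lambda_1$ in a relative sense counts much less.

Let $\varepsilon$ be the accuracy of the basic vector operations, and let $\varepsilon\kappa$ be below an inverse polynomial in $k$. Theorem 3.3 shows that, up to a polynomial in $k$, the level (2) can be replaced by
$$\big(\varepsilon\chi+(\varepsilon\kappa)^3\big)\|A\|\|x\|.\tag{4}$$
Relative to $\|b\|$, the first term is at most $4\varepsilon\|A\|^2/|\lambda_1\lambda_2|$. The square in (2) thus stands for a product of two different eigenvalues. The second term is due to the Lanczos process, and it is absent until the computed residual norm has come down to the rounding level. Theorem 4.1 shows that, in the standard model of rounding errors, (4) is the worst case for each prescribed set of eigenvalues.

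We take from [11] the representation of the error as a perturbation of $V_k$ in (1). For the Lanczos process we use a recent theorem of Chen [1], which sharpens the backward analysis of Greenbaum [4] and builds on work of Paige [8, 9]. The main new ingredient is the estimate, in section 2, of the products through which the rounding errors act.

**Notations.** All norms are Euclidean or spectral. Computed quantities carry a hat, except for the Lanczos quantities in section 3. As in [1], $X\lesssim Y$ means that $X\le p(k)Y$ for a polynomial $p$ with absolute coefficients, which may differ between occurrences. No dependence on $n$, $A$, or $b$ is hidden in this notation.

## 2. The growth factor of MINRES.

Throughout this section the arithmetic is exact. Let $m$ be the step at which the Lanczos process terminates, so that $x_m=x$. We fix $k\le m$, put $N=\min(k+1,m)$, and write $x_k=\sum_{j\le k}y_jv_j$.

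We will see in section 3 that a rounding error in the term $R_{ij}w_i$ of step $j$ reaches $x_k$ multiplied by $y_j$, and that $|R_{ij}|$ is at most of the order $\|A\|\rho_{j-1}/\rho_{i-1}$. The quantity to be estimated is therefore the *growth factor*
$$\Theta_k\equiv\max_{1\le i<j\le k}\ \frac{\rho_{j-1}}{\rho_{i-1}}\,\frac{\|w_i\|\,|y_j|}{\|x\|},\qquad \Theta_1\equiv0.\tag{5}$$
Bounding $\|w_i\|$ and $|y_j|$ separately leads to (2). However, $w_i$ is large only if $\mathcal K_i$ nearly contains an eigenvector with a small eigenvalue. The later vector $v_j$ is then nearly orthogonal to that eigenvector, so a large $y_j$ has to come from a different one.

### 2.1. The basic formulas.

The columns of $AW_k$ are orthonormal. Hence
$$w_i\in\mathcal K_i,\qquad\|Aw_i\|=1,\qquad Aw_i\perp A\mathcal K_{i-1}.\tag{6}$$
For $j\le m$, each $f\in\mathcal K_j$ equals $\varphi(A)b$ for a unique polynomial $\varphi$ of degree less than $j$. We write $f(0)$ for $\varphi(0)$, and we put
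$$\pi_j\equiv v_j(0),\qquad \xi_j\equiv v_j^Tx .$$
The vector $f-f(0)r_{j-1}$ lies in $A\mathcal K_{j-1}$, which is orthogonal to $r_{j-1}$. So $f^Tr_{j-1}=f(0)\rho_{j-1}^2$, and this gives the classical kernel polynomial relations (see, e.g., [3])
$$|f(0)|\le\frac{\|f\|}{\rho_{j-1}},\qquad r_{j-1}=\rho_{j-1}^2\sum_{l\le j}\pi_lv_l,\qquad\sum_{l\le j}\pi_l^2=\rho_{j-1}^{-2}.\tag{7}$$
Moreover, $A^{-1}f-f(0)x\in\mathcal K_{j-1}$, so that
$$v_l^TA^{-1}f=f(0)\,\xi_l\qquad(f\in\mathcal K_j,\ j\le l\le m).\tag{8}$$

LEMMA 2.1. *We have*
$$\|x-x_k\|\le2\|x\|,\qquad\rho_{k-1}\|w_k\|\le3\|x\|,\tag{9}$$
*and, for $j\le k$,*
$$\rho_{j-1}|y_j|\le2\sqrt k\,\max_{j\le l\le N}\rho_{l-1}|\xi_l|.\tag{10}$$

*Proof.* First let $k<m$. From (7), (8), and the symmetry of $A$, we find for $j\le k+1$ that
$$v_j^T(x-x_k)=v_j^TA^{-1}r_k=\frac{\rho_k^2}{\rho_{j-1}^2}\,\xi_j+\rho_k^2\,\pi_j\sum_{l=j+1}^{k+1}\pi_l\xi_l .\tag{11}$$
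For $j>k+1$ the left-hand side is $\xi_j$. These coordinates, together with the first terms on the right of (11), form a vector of norm at most $\|x\|$. The second term in (11) is at most $\rho_k|\pi_j|\|x\|$ in modulus, so the second terms also form a vector of norm at most $\|x\|$. This proves the first bound in (9).

Equation (11) also gives
$$\rho_{j-1}|y_j|\le\rho_{j-1}|\xi_j|+\rho_{j-1}|\pi_j|\sum_{l=j+1}^{k+1}(\rho_k|\pi_l|)(\rho_k|\xi_l|).$$
Here $\rho_{j-1}|\pi_j|\le1$ and $\rho_k\le\rho_{l-1}$, and the numbers $\rho_k|\pi_l|$ sum to at most $\sqrt k$. This proves (10).

The vector $f=\pi_{k+1}r_{k-1}-v_{k+1}$ has $f(0)=0$. It therefore lies in $A\mathcal K_k$, and it is orthogonal to $A\mathcal K_{k-1}$. By (6), $w_k=\pm A^{-1}f/\|f\|$, where $\|f\|^2=\pi_{k+1}^2\rho_{k-1}^2+1$. Since $A^{-1}f$ equals its projection on $\mathcal K_k$, (7) and (8) yield
$$\rho_{k-1}\|A^{-1}f\|\le\rho_{k-1}|\pi_{k+1}|\,\|x-x_{k-1}\|+|\xi_{k+1}|\le\sqrt5\,\|f\|\,\|x\|.$$
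This proves the second bound in (9).

If $k=m$, then $x_k=x$ and $\rho_{k-1}w_k=\pm(x-x_{k-1})$, and all three claims follow. ∎

In particular $|y_j|\le3\|x\|$. Together with $\|w_i\|\le1/|\lambda_1|$, this gives the crude estimate
$$\Theta_k\le3/|\lambda_1|.\tag{12}$$

### 2.2. A bound in terms of the second singular value.

THEOREM 2.2. *Let $k\ge2$, and let $\sigma'_k$ be the second smallest singular value of $R_k$. Then $\|w_i\||y_j|\le11\|x\|/\sigma_k'$ for $i<j\le k$. Consequently,*
$$\Theta_k\le11/\sigma_k'\le11/|\lambda_2|.$$

*Proof.* The singular values of $R_k$ are those of $A$ restricted to $\mathcal K_k$. Hence $\sigma_k'\ge|\lambda_2|$, and there is a unit vector $q\in\mathcal K_k$ such that
$$\|f-(q^Tf)q\|\le\|Af\|/\sigma'_k\qquad(f\in\mathcal K_k).$$
Let $d=x_k-x_i$. Then $\|Ad\|\le\rho_i$, and $\|d\|\le4\|x\|$ by (9). Write $w_i=aq+w'$ and $d=a'q+d'$ with $w',d'\perp q$. Then $\|w'\|\le1/\sigma_k'$ and $\|d'\|\le\rho_i/\sigma_k'$.

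Since $v_j^Tw_i=0$ and $v_j^Td=y_j$, we have
$$a\,y_j=v_j^T(ad-a'w_i)=v_j^T(ad'-a'w').$$
With $|y_j|\le\|d\|$ and (9), it follows that
$$\|w_i\||y_j|\le|ay_j|+\|w'\|\|d\|\le\frac{\rho_i\|w_i\|+2\|d\|}{\sigma_k'}\le\frac{11\|x\|}{\sigma'_k}.\qquad∎$$

### 2.3. Clusters of small eigenvalues.

Theorem 2.2 does not settle the matter in finite precision, because the Lanczos process may produce a second copy of $\lambda_1$. In that case $\sigma_k'\approx|\lambda_1|$. We need a bound that remains small when $\lambda_1$ is replaced by a narrow cluster.

PROPOSITION 2.3. *Let $\mu>0$, and suppose that the spectrum of $A$ is contained in*
$$[\mu,\mu+g]\cup\{\lambda:|\lambda|\ge\Lambda\},\qquad\text{where }\ 0\le g\le\mu/2,\quad\Lambda\ge8k\mu.\tag{13}$$
*Then*
$$\Theta_k\le288\,k/\Lambda+168\,k^2g^2/\mu^3.\tag{14}$$
*If, in addition, $\rho_{k-1}\ge42\,k^{3/2}g\|x\|$, then $\Theta_k\le22/\Lambda$.*

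*Proof.* Let $\Pi$ be the spectral projector for $[\mu,\mu+g]$. If $\Pi b=0$, then $\|w_i\|\le1/\Lambda$, so that $\Theta_k\le3/\Lambda$ and both claims hold. Otherwise put $q=\Pi b/\|\Pi b\|$, and note that $\|\Pi b\|\le\frac32\mu\|x\|$.

Let $f=\varphi(A)b\in\mathcal K_j$ with $j\le N$. Lemma A.1 bounds $\varphi$ and $\varphi'$ on the cluster. Applied to $\Pi f=\varphi(A)\Pi b$ and to $\Pi f-\varphi(\mu)\Pi b$, it gives
$$\|\Pi f\|\le\frac{18\sqrt k\,\mu\|x\|}{\rho_{j-1}}\|f\|,\tag{15}$$
$$\|\Pi f-(q^Tf)q\|\le\delta_j\|f\|,\qquad\text{where }\ \delta_j\equiv\frac{21\,k^{3/2}g\|x\|}{\rho_{j-1}}.\tag{16}$$

We start with the last claim, whose hypothesis says that $\delta_k\le\frac12$. By (16), every $f\in\mathcal K_k$ orthogonal to $q$ has $\|\Pi f\|\le\frac12\|f\|$, and hence $\|Af\|\ge\frac12\Lambda\|f\|$. The minimax principle gives $\sigma_k'\ge\Lambda/2$, and Theorem 2.2 applies.

In view of (10), the bound (14) will follow if we show, for $i<l\le N$, that
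$$\frac{\rho_{l-1}}{\rho_{i-1}}\|w_i\||\xi_l|\le\Big(\frac{144\sqrt k}{\Lambda}+\frac{84\,k^{3/2}g^2}{\mu^3}\Big)\|x\|.\tag{17}$$
Write $w=w_i$ and $v=v_l$. By (6), $\|w\|\le1/\mu$ and $\|(I-\Pi)w\|\le1/\Lambda$. If $\|w\|\le2/\Lambda$, then (17) is clear. We may thus assume that $\|\Pi w\|\ge\frac12\|w\|$, and then (15) shows that
$$\rho_{l-1}\le\rho_{i-1}\le36\sqrt k\,\mu\|x\|.\tag{18}$$

We next derive an auxiliary estimate. Let $a\in\{1,2\}$, and let $f\in\mathcal K_i$ satisfy $v^TA^{1-a}f=0$. We claim that
$$|v^TA^{-a}f|\le\frac2\mu\|A^{1-a}(I-\Pi)f\|+\frac{2\delta_l\,g}{\mu^{a+1}}\|f\|.\tag{19}$$
To see this, put
$$t=\frac{q^TA^{-a}q}{q^TA^{1-a}q},\qquad M=A^{1-a}(A^{-1}-tI).$$
Then $v^TA^{-a}f=v^TMf$ and $q^TMq=0$. The number $t$ is a weighted mean of $1/\lambda$ over the cluster, so $t\in[1/(\mu+g),1/\mu]$ and $\|M\Pi\|\le g/\mu^{a+1}$. The part $v^TM(I-\Pi)f$ is bounded by the first term in (19). For the other part, let $v'=\Pi v-(q^Tv)q$ and $f'=\Pi f-(q^Tf)q$. Since $q^TMq=0$,
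$$v^TM\Pi f=v'^TM\Pi f+(q^Tv)\,q^TMf'.$$
Both $v$ and $f$ lie in $\mathcal K_l$, so (16) gives $\|v'\|\le\delta_l$ and $\|f'\|\le\delta_l\|f\|$. This proves (19).

Now put $B=1/(\Lambda\mu)+\delta_lg/\mu^3$, and decompose $w$ orthogonally as
$$w=w(0)\,r_{i-1}+f,\qquad f=Af_1,\quad f_1\in\mathcal K_{i-1}.$$
Since $v\perp w$, we may apply (19) to $w$ with $a=1$. Since $v\perp f_1$, we may apply it to $f$ with $a=2$. By (8), the results are
$$|w(0)\,\xi_l|\le2B,\qquad|f_1(0)\,\xi_l|\le2B\|f\|.$$
The vector $f_1-f_1(0)r_{i-1}$ lies in $A\mathcal K_{i-1}$, and so it is orthogonal to $Aw$. Therefore
$$\|f\|^2=w^Tf=(Aw)^Tf_1=f_1(0)\,(Aw)^Tr_{i-1}\le|f_1(0)|\,\rho_{i-1}.$$
Hence $\|f\||\xi_l|\le2B\rho_{i-1}$, and
$$\|w\||\xi_l|\le\big(|w(0)|\rho_{i-1}+\|f\|\big)|\xi_l|\le4B\rho_{i-1}.$$
We multiply by $\rho_{l-1}/\rho_{i-1}$. Using (18) for the first term of $B$ and the definition of $\delta_l$ for the second, we obtain (17). ∎

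The separation assumed in (13) can be removed, since the crude estimate suffices when it fails.

THEOREM 2.4. *If $h>0$ and $(\lambda_i-\lambda_1)^2\le h|\lambda_i|^3$ for all $i$, then $\Theta_k\le2500\,k^2h$. In particular, $\|A\|\Theta_k\le2500\,k^2\chi$.*

*Proof.* A change of sign of $A$ does not affect $\Theta_k$, so let $\mu=\lambda_1>0$. If $h\mu\ge1/(32k)$, use (12).

An eigenvalue $\lambda\notin[\mu,2\mu]$ satisfies $|\lambda-\mu|\ge|\lambda|/2$. An eigenvalue $\lambda\in[\mu,2\mu]$ satisfies $|\lambda|^3\le8\mu^3$. Thus every eigenvalue obeys
$$|\lambda|\ge1/(4h)\qquad\text{or}\qquad0\le\lambda-\mu\le(8h\mu^3)^{1/2}.\tag{20}$$
If $h\mu<1/(32k)$, then (13) holds with $\Lambda=1/(4h)$ and $g^2=8h\mu^3$, and (14) gives the result. ∎

## 3. Error analysis for MINRES.

We use the standard model [7], in which each arithmetic operation and square root has a relative error of at most $\mathbf u$. Underflow and overflow are excluded. The parameter $\varepsilon\ge\mathbf u$ is chosen so that the following hold.

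• The errors in computing $f^Tf'$, $f\pm af'$, and $Af$ are at most $\varepsilon\|f\|\|f'\|$, $\varepsilon(\|f\|+|a|\|f'\|)$, and $\varepsilon\|A\|\|f\|$, respectively.

• Normalization of $f$ returns $\beta$ and $v$ with $\|\beta v-f\|\le\varepsilon\|f\|$ and $|v^Tv-1|\le\varepsilon$.

A modest multiple of $n^{3/2}\mathbf u$ will do. We assume that $k$ steps of Figure 1 have been completed, where $\beta_k=0$ is allowed, and that $\varepsilon\le1/(100k)$. In this section $v_j$, $\alpha_j$, $\beta_j$, and $\underline T_k$ are the computed quantities.

### 3.1. The Lanczos process and the Givens rotations.

We quote the following from [1, Lemma 3.1 and Theorems 3.2 and 5.7].

THEOREM 3.1 (Chen). *We have $|\alpha_j|,\beta_j\lesssim\|A\|$, and*
$$AV_k=V_{k+1}\underline T_k+F_k,\qquad\|F_k\|\lesssim\varepsilon\|A\|.\tag{21}$$
*There are a symmetric matrix $H_0$ of order $n(k+1)$, with $\|H_0\|\lesssim\varepsilon\|A\|$, and a matrix $U_{k+1}$ with $k+1$ orthonormal columns, such that*
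$$(I_{k+1}\otimes A+H_0)\,U_k=U_{k+1}\underline T_k .$$
*Here $U_k$ consists of the first $k$ columns of $U_{k+1}$, and the first column is $v_1/\|v_1\|$ padded with zeros.*

The usual backward error for a QR factorization is neither symmetric nor tridiagonal, so it would take us outside the scope of section 2. The next lemma preserves the structure. Its proof resembles the familiar backward analysis of Sturm sequences.

LEMMA 3.2. *There are numbers $\alpha_j'$, $\beta_j'$, at relative distance $\lesssim\mathbf u$ from $\alpha_j$, $\beta_j$, with the following property. Let $R_{ij}$, $z_j$, and $\rho_j$ be obtained from them by the exact scalar recurrences of Figure 1, with $\rho_0=\widehat\rho_0$. Then $\widehat R_{jj}$, $\widehat z_j$, and $\widehat\rho_j$ have relative errors $\lesssim\mathbf u$ with respect to these values. For $i\in\{j-2,j-1\}$ with $i\ge1$,*
$$|R_{ij}|\lesssim\frac{\rho_{j-1}}{\rho_{i-1}}\|A\|,\qquad|\widehat R_{ij}-R_{ij}|\lesssim\mathbf u\,\frac{\rho_{j-1}}{\rho_{i-1}}\|A\|.\tag{22}$$

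*Proof.* Define $(c_j,s_j)$ as the exact normalization of $(\widehat\gamma_j,\beta_j)$. Then $\widehat c_j$ and $\widehat s_j$ have relative errors $O(\mathbf u)$, and therefore
$$\widehat\gamma_j=-s_{j-1}c_{j-2}\beta_{j-1}(1+\theta_j)-c_{j-1}\alpha_j(1+\theta_j'),\qquad\theta_j,\theta_j'=O(\mathbf u).$$
Put $\omega_0=1$ and
$$\omega_j=\omega_{j-1}/(1+\theta_j),\qquad\beta_j'=\omega_j\beta_j,\qquad\alpha_j'=\omega_j(1+\theta_j')\alpha_j .$$
Then $\omega_j=1+O(k\mathbf u)$, and
$$\omega_j\widehat\gamma_j=-s_{j-1}c_{j-2}\beta'_{j-1}-c_{j-1}\alpha'_j .$$
By induction, the exact recurrences for the primed data produce $\gamma_j=\omega_j\widehat\gamma_j$ and precisely the rotations $(c_j,s_j)$. The claims on relative errors follow.

Finally, $\beta'_{j-1}=s_{j-1}R_{j-1,j-1}\lesssim s_{j-1}\|A\|$. So both terms of $R_{j-1,j}$ are $\lesssim s_{j-1}\|A\|$ in modulus, and $R_{j-2,j}\lesssim s_{j-2}s_{j-1}\|A\|$. Each of these terms is computed with relative error $\lesssim\mathbf u$. Since $s_i\cdots s_{j-1}=\rho_{j-1}/\rho_{i-1}$, we obtain (22). ∎

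### 3.2. The residual and the error of the computed approximation.

THEOREM 3.3. *There is a polynomial $P$, with absolute coefficients, such that $P(k)\,\varepsilon\kappa\le1$ implies*
$$\|b-A\widehat x_k\|\lesssim\widehat\rho_k+\big(\varepsilon\chi+(\varepsilon\kappa)^3\big)\|A\|\|x\|,\tag{23}$$
$$\|x-\widehat x_k\|\lesssim\widehat\rho_k/|\lambda_1|+\varepsilon\kappa\|x\|.\tag{24}$$
*If, in addition, $\widehat\rho_{k-1}\ge P(k)\,\varepsilon\|A\|\|x\|$, then*
$$\|b-A\widehat x_k\|\lesssim\widehat\rho_k+\varepsilon\chi\|A\|\|x\|.\tag{25}$$

*Proof.* Put $\mu=|\lambda_1|$ and $h=\chi/\|A\|$. We take $P$ large enough for the finitely many smallness requirements below.

*An associated exact problem.* Let $\underline T'_k$ be formed from the numbers $\alpha_j'$, $\beta'_j$ of Lemma 3.2. Let $D$ be the symmetric tridiagonal matrix of order $k+1$ whose first $k$ columns are $\underline T_k'-\underline T_k$ and whose last diagonal entry is zero. Define
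$$\widetilde A=I_{k+1}\otimes A+H_0+U_{k+1}DU_{k+1}^T,\qquad\widetilde b=\widehat\rho_0\,U_{k+1}e_1 .$$
Then $\widetilde AU_k=U_{k+1}\underline T_k'$. Exact MINRES for $\widetilde A\widetilde x=\widetilde b$ therefore generates the quantities $R_k$, $z$, and $\rho_j$ of Lemma 3.2. Let $\widetilde\Theta_k$ be its growth factor.

We have $\|\widetilde A-I_{k+1}\otimes A\|\le\eta$, where $\eta$ is a fixed polynomial in $k$ times $\varepsilon\|A\|$. We may assume that $\eta\le\mu/(11k)$. The solution $\widetilde x$ differs by $\lesssim\varepsilon\kappa\|x\|$ from $x$ padded with zeros, so we may also assume that $\|\widetilde x\|\le2\|x\|$.

Put $y=R_k^{-1}z$ and $a_j=\|R_k^{-1}e_j\|$. The $a_j$ are the norms of the direction vectors of the exact problem, and $|z_j|a_j$ is the distance between two successive iterates. By (6) and (9),
$$a_j\le2/\mu,\qquad\|y\|\le6\|x\|,\qquad|z_j|\,a_j\le8\|x\|.\tag{26}$$

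*The vector recurrences.* As in [11, section 2.3], we write
$$\widehat W_kR_k=V_k+\Delta .$$
Column $j$ of $\Delta$ contains the rounding errors of the recurrence for $w_j$ and the effect of replacing $\widehat R_{ij}$ by $R_{ij}$. The diagonal entry contributes $\lesssim\varepsilon\widehat R_{jj}\|\widehat w_j\|$, and the recurrence itself bounds $\widehat R_{jj}\|\widehat w_j\|$ by the sum of the norms of the other three terms, up to a constant. Hence (22) gives
$$\|\Delta e_j\|\lesssim\varepsilon\Big(1+\|A\|\sum_{i=\max(1,j-2)}^{j-1}\frac{\rho_{j-1}}{\rho_{i-1}}\|\widehat w_i\|\Big).\tag{27}$$

We show by induction that $\|\widehat w_j\|\le3\sqrt k\,a_j$. If this holds for all indices below $j$, then (26) and (27) show that the first $j$ columns of $\Delta$ form a matrix of norm $\lesssim\varepsilon\kappa$. This norm is at most 1 for large enough $P$. The vector $\widehat w_j=(V_k+\Delta)R_k^{-1}e_j$ involves only those columns, and $\|V_k\|\le2\sqrt k$. This completes the induction.

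The summation that produces $\widehat x_k$, including the errors in the $\widehat z_j$, satisfies
$$\|\widehat x_k-\widehat W_kz\|\lesssim\varepsilon\sum_j|z_j|\|\widehat w_j\|\lesssim\varepsilon\|x\|.$$
Since $\widehat W_kz=V_ky+\Delta y$, we conclude from (5), (26), and (27) that
$$\|\widehat x_k-V_ky\|\lesssim\varepsilon\big(1+\|A\|\widetilde\Theta_k\big)\|x\|.\tag{28}$$
On the other hand, (21) gives
$$b-AV_ky=(b-\widehat\rho_0v_1)+V_{k+1}(\widehat\rho_0e_1-\underline T'_ky)+V_{k+1}(\underline T'_k-\underline T_k)y-F_ky .$$
Here $\|\widehat\rho_0e_1-\underline T_k'y\|=\rho_k$, and so
$$\|b-AV_ky\|\lesssim\widehat\rho_k+\varepsilon\|A\|\|x\|.\tag{29}$$
The bound (24) follows from (28), (29), and the crude estimate (12) for $\widetilde\Theta_k$. For (23) and (25) we need better estimates of $\widetilde\Theta_k$.

*The growth factor.* Let $\widetilde\lambda_1$ be an eigenvalue of $\widetilde A$ of least modulus, and let $\widetilde\lambda$ be any eigenvalue of $\widetilde A$. They lie within $\eta$ of eigenvalues $\lambda''$ and $\lambda'$ of $A$, respectively. We have $|\lambda''|\le\mu+2\eta\le2\mu$ and $|\widetilde\lambda|\ge|\lambda'|/2\ge\mu/2$. Therefore
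$$(\widetilde\lambda-\widetilde\lambda_1)^2\le3\big(h|\lambda'|^3+8h\mu^3+4\eta^2\big)\le\big(216\,h+96\,\eta^2/\mu^3\big)|\widetilde\lambda|^3 .$$
Theorem 2.4, applied to $\widetilde A$, gives
$$\widetilde\Theta_k\lesssim h+\eta^2/\mu^3 .\tag{30}$$
Since $\varepsilon\|A\|\eta^2/\mu^3\lesssim(\varepsilon\kappa)^3$, the estimates (28)–(30) prove (23). They also prove (25) if $\eta^2\le h\mu^3$.

Suppose, finally, that $h\mu^3<\eta^2$. For the purpose of bounding $\widetilde\Theta_k$ we may take $\lambda_1>0$. By (20), each eigenvalue of $A$ lies in $[\mu,\mu+3\eta]$ or has modulus at least $1/(4h)$, and $1/(4h)>30k^2\mu$. So $\widetilde A$ satisfies (13) with $\mu-\eta$ in place of $\mu$, with $g=5\eta$, and with $\Lambda=1/(8h)$. For large enough $P$, the assumption on $\widehat\rho_{k-1}$ implies that $\rho_{k-1}\ge42k^{3/2}g\|\widetilde x\|$. The last claim of Proposition 2.3 then gives $\widetilde\Theta_k\le176\,h$, and (25) follows. ∎

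### 3.3. Stopping in time.

The extra hypothesis for (25) contains the unknown $\|x\|$. It is enforced by the usual backward error test, provided that the tolerance is not too small.

COROLLARY 3.4. *There is a polynomial $Q$, with absolute coefficients, for which the following holds. Let $k$ be the first step at which*
$$\widehat\rho_k\le\tau\|A\|\|\widehat x_k\|,\tag{31}$$
*and suppose that $Q(k)\,\varepsilon\le\tau\le1/(Q(k)\,\kappa)$. Then*
$$\frac{\|b-A\widehat x_k\|}{\|A\|\|\widehat x_k\|}\lesssim\tau+\varepsilon\chi .$$

*Proof.* Take $Q\ge2P$ large enough, and note that (24) holds trivially for step 0. By (24) and (31),
$$\|x-\widehat x_k\|\le\tfrac14\big(\|\widehat x_k\|+\|x\|\big),$$
so that $\|x\|\le2\|\widehat x_k\|$.

Suppose that $\widehat\rho_{k-1}<\frac12\tau\|A\|\|x\|$. Then (24) for step $k-1$ gives $\|\widehat x_{k-1}\|\ge\frac12\|x\|$, and the test would have been passed at that step. Hence $\widehat\rho_{k-1}\ge\frac12\tau\|A\|\|x\|\ge P(k)\varepsilon\|A\|\|x\|$, and (25) applies. ∎

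The quotient in the corollary is the normwise backward error of $\widehat x_k$ [7, Theorem 7.1].

## 4. Sharpness of the bounds.

The numbers $\kappa$ and $\chi$ depend only on the set of eigenvalues, and not on multiplicities. We show that (4) is the right level for each such set. As is usual for lower bounds in the standard model, the data are real numbers, and each operation may be given any relative error of modulus at most $\mathbf u$.

THEOREM 4.1. *There is an absolute constant $c>0$ with the following property. Let $\Sigma$ be a finite set of nonzero real numbers for which $\mathbf u\kappa\le1$. Then there are a symmetric matrix $A$ with spectrum $\Sigma$ and of order at most $|\Sigma|+1$, a vector $b$, and admissible rounding errors, such that MINRES terminates at a step $k\le3$ with $\widehat\rho_k=0$ and*
$$\|b-A\widehat x_k\|\ge c\,\big(\mathbf u\chi+(\mathbf u\kappa)^3\big)\|A\|\|x\|.$$

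*Proof.* After scaling, we may assume that $\lambda_1=\mu>0$ and $\lambda_n=\nu$ with $|\nu|=1$. We give three examples, in which the residual norm is at least a constant times $\|x\|$ times

1. $\mathbf u$;
2. $\mathbf u\chi$, provided that $\chi\ge52$;
3. $(\mathbf u\kappa)^3$, provided that $\mathbf u^2\kappa^3\ge12800$.

The best of the applicable examples proves the theorem. Elements of $\Sigma$ that are not used are placed in a diagonal block on which $b$ vanishes. All operations that we do not mention are exact.

*First example.* Take $A=(\nu)$ and $b=1$, and make a relative error $\mathbf u$ in the product $z_1w_1$.

*Second example.* Choose $\lambda\in\Sigma$ with $\chi=(\lambda-\mu)^2/|\lambda|^3$. Since $52\le\chi\le4/|\lambda|$, we have $\mu\le|\lambda|\le1/13$, and $\mu$, $\lambda$, $\nu$ are distinct. Let $A$ have these eigenvalues, with the orthonormal eigenvectors
$$q_{1,2}=\tfrac12(1,-1,0)^T\pm\tfrac1{\sqrt{12}}(1,1,-2)^T,\qquad q_3=\tfrac1{\sqrt3}(1,1,1)^T.$$
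Take $b=q_1+q_2+\lambda q_3$. We make a single rounding error, of relative size $\mathbf u$, in the first coordinate of the product $R_{12}w_1$. The process terminates at step 3 with $\widehat\rho_3=0$. Since $w_1=b/\|Ab\|$ and $\widehat x_3=(V_3+\Delta)y$,
$$\widehat x_3-x=-\mathbf u\,\frac{R_{12}\,y_2}{\|Ab\|}\,(e_1^Tb)\,e_1 .\tag{32}$$

We have $\rho_0^2\le3$, $|\alpha_1|\le\frac32|\lambda|$, and $\beta_1^2\rho_0^2\le\|Ab\|^2\le3\lambda^2$. From $\beta_1\rho_0v_2=(A-\alpha_1I)b$ and $y_2=v_2^Tx$ we obtain
$$-\beta_1\rho_0^3\,y_2=(b^TAb)(b^TA^{-1}b)-\rho_0^4=\frac{(\lambda-\mu)^2}{\lambda\mu}+\frac{\lambda^2(\nu-\mu)^2}{\nu\mu}+\frac{\lambda(\nu-\lambda)^2}{\nu}.$$
The first term has modulus $\chi\lambda^2/\mu$, and each of the others has modulus at most $4\lambda^2/\mu$. Hence
$$\beta_1\rho_0^3|y_2|\ge\chi\lambda^2/(2\mu).$$
From $R_{11}=\|Av_1\|$ and $R_{11}R_{12}=v_1^TA^2v_2$ we obtain
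$$\beta_1\rho_0\|Ab\|\,|R_{12}|=\big|b^TA^3b-\alpha_1\|Ab\|^2\big|\ge\lambda^2-\tfrac{13}2|\lambda|^3\ge\tfrac12\lambda^2 .$$
Together these give $|R_{12}y_2|/\|Ab\|\ge\chi/(108\mu)$. Furthermore, $\|x\|\le\sqrt3/\mu$, $e_1^Tb\ge0.95$, and $\|Ae_1\|\ge1/\sqrt3$. So (32) yields
$$\|b-A\widehat x_3\|\ge\mathbf u\chi\|x\|/400 .\tag{33}$$

*Third example.* Let $A=\mu I+(\nu-\mu)q_3q_3^T$, with eigenvalues $\mu,\mu,\nu$. The assumptions imply that $\mu$ and $\mathbf u$ are at most $1/12800$, so all entries of $A$ have modulus at least $\frac14$. Put $g=\mathbf u/4$ and $A'=A+g\,q_2q_2^T$. Then $|A'-A|\le\mathbf u|A|$ entrywise. Admissible errors in the scalar products $a_{ij}(v)_j$ therefore turn every multiplication by $A$ into an exact multiplication by $A'$.

The matrix $A'$ has the form of the second example, with $\lambda=\mu+g\le\frac54\mu$ and
$$\chi'=g^2/(\mu+g)^3\ge\mathbf u^2\kappa^3/32\ge400 .$$
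Choose $b$ and the one further rounding error as in that example, and let $x'=A'^{-1}b$. By (33),
$$d\equiv\|b-A'\widehat x_3\|\ge\mathbf u\chi'\|x'\|/400\ge\mathbf u\|x'\|.$$
By (32), $\widehat x_3-x'$ is a multiple of $e_1$, so $\|\widehat x_3-x'\|\le\sqrt3\,d$. Hence
$$\|b-A\widehat x_3\|\ge d-g\big(\|x'\|+\sqrt3\,d\big)\ge d/2 .$$
Since $\|x'\|\ge\frac12\|x\|$, this is at least a constant times $(\mathbf u\kappa)^3\|x\|$. ∎

*Remark* 4.2. In the third example, the accuracy is lost in the last step. For the exact process with $A'$,
$$\rho_2\le\|(I-A'/\mu)(I-A'/\nu)b\|\le2g/\mu\le\tfrac12\mathbf u\|x\|.$$
For $k=2$ we have $\sigma_2'=\|R_2\|\ge|R_{12}|$. By Theorem 2.2, the error in $R_{12}w_1$ then changes the second iterate by at most $11\mathbf u\|x\|$. Allowing also for $A'-A$, we find
$$\|b-A\widehat x_2\|\le13\,\mathbf u\|A\|\|x\|.$$
One more step makes the recursive residual norm zero, while it raises the true one to at least a constant times $(\mathbf u\kappa)^3\|A\|\|x\|$. The extra hypothesis for (25) can therefore not be omitted.

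## 5. Discussion and conclusions.

For a prescribed set of eigenvalues, and with $\varepsilon\kappa$ as in Theorem 3.3, the worst case level at which MINRES stagnates is given by (4). This holds up to polynomial factors in $k$ and powers of the ratio $\varepsilon/\mathbf u$. The bound (2) is of the right order when there is a second small eigenvalue that is comparable to $\lambda_1$ in modulus without being close to it in a relative sense. The test matrices of [11] are of this kind. For the pair $10^{-8},2\cdot10^{-8}$ in their Figure 4 we have $\chi=\kappa/8$, and for the pair $\pm10^{-8}$ we have $\chi=4\kappa$. If one of the two tiny eigenvalues is removed, then $\chi\le3/2$, while $\kappa$ remains of the order $10^8$.

Suppose that $\lambda_1$, of any multiplicity, is the only small eigenvalue, so that $\chi$ is modest. Then there are two thresholds, both up to polynomial factors in $k$. For $\kappa$ up to $\varepsilon^{-2/3}$, the cubic term in (23) is harmless, whether or not the iteration is continued after convergence. For $\kappa$ up to $\varepsilon^{-1}$, the result is still backward stable if the iteration is stopped by (31), with $\tau$ near the lower end of the range in Corollary 3.4. This situation occurs in inverse iteration with a shift close to an isolated eigenvalue. There $\chi$ is controlled by the gap to the rest of the spectrum, and it does not grow as the shift improves. When $\chi$ is large, the alternatives discussed in [2, 11] remain advisable.

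The analysis has some limitations. It concerns the unpreconditioned method, and it does not estimate the number of steps needed to satisfy (31). The polynomials in section 3 have not been made explicit, so the bounds describe the dependence on the spectrum and are not meant as numerical error estimates. The lower bounds are worst cases over eigenvectors, right-hand sides, and admissible rounding errors, and a particular IEEE computation may do better. Finally, our example for the cubic term has a double eigenvalue $\lambda_1$. We have not shown that this term is attained when $\lambda_1$ is simple.

## Appendix.

LEMMA A.1. *Assume exact arithmetic and* (13), *with $k$ and $N$ as in section 2. If $j\le N$ and $f=\varphi(A)b$ with $\deg\varphi<j$, then, for $t\in[\mu,\frac32\mu]$,*
$$|\varphi(t)|\le12\sqrt k\,\frac{\|f\|}{\rho_{j-1}},\qquad|\varphi'(t)|\le14\,k^{3/2}\frac{\|f\|}{\mu\,\rho_{j-1}} .$$

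*Proof.* Write $v_l=p_l(A)b$ for $l\le j$. The polynomial $p_l$ has at most $k$ zeros, and they are real and simple. There is an eigenvalue of $A$ between any two of them [12, Theorem 3.41.2], so at most one lies in $(-\Lambda,\mu)$.

If there is a zero in $(-\mu,\mu)$, let $\widetilde p$ be obtained by moving it to $\mu$, keeping the leading coefficient. Otherwise let $\widetilde p=p_l$. For $|\theta|<\mu$ and every eigenvalue $\lambda$ we have $|\lambda-\mu|\le2|\lambda-\theta|$. Hence $\|\widetilde p(A)b\|\le2$, and (7) gives $|\widetilde p(0)|\le2/\rho_{l-1}$.

Let $t\in[0,2\mu]$, and let $\theta$ be a zero of $p_l$. Then
$$|t-\theta|\le\begin{cases}|\theta|&\text{if }\theta\ge\mu,\\ \big(1+\frac1{4k}\big)|\theta|&\text{if }\theta\le-\Lambda,\\ 3\max(|\theta|,\mu)&\text{if }-\Lambda<\theta<\mu.\end{cases}$$
Multiplying over the zeros gives
$$|p_l(t)|\le3e^{1/4}|\widetilde p(0)|\le8/\rho_{l-1}\le8/\rho_{j-1}.$$
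We expand $f$ in $v_1,\dots,v_j$ and apply the Cauchy–Schwarz inequality. Since $j\le2k$, this yields
$$|\varphi(t)|\le8\sqrt{2k}\,\|f\|/\rho_{j-1}\qquad(0\le t\le2\mu),$$
which implies the first bound. Bernstein's inequality on $[0,2\mu]$ states that
$$|\varphi'(t)|\le\frac{k}{\sqrt{t(2\mu-t)}}\max_{[0,2\mu]}|\varphi| .$$
For $t\in[\mu,\frac32\mu]$ the square root is at least $\frac{\sqrt3}2\mu$, and the second bound follows. ∎

## REFERENCES

[1] T. CHEN, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, preprint, arXiv:2608.21268, 2026.

[2] S.-C. T. CHOI, C. C. PAIGE, AND M. A. SAUNDERS, *MINRES-QLP: A Krylov subspace method for indefinite or singular symmetric systems*, SIAM J. Sci. Comput., 33 (2011), pp. 1810–1836.

[3] B. FISCHER, *Polynomial Based Iteration Methods for Symmetric Linear Systems*, Wiley–Teubner, Chichester, Stuttgart, 1996.

[4] A. GREENBAUM, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

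[5] A. GREENBAUM, *Estimating the attainable accuracy of recursively computed residual methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 535–551.

[6] M. H. GUTKNECHT AND Z. STRAKOŠ, *Accuracy of two three-term and three two-term recurrences for Krylov space solvers*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 213–229.

[7] N. J. HIGHAM, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, PA, 2002.

[8] C. C. PAIGE, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl., 18 (1976), pp. 341–349.

[9] C. C. PAIGE, *An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2347–2359.

[10] C. C. PAIGE AND M. A. SAUNDERS, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[11] G. L. G. SLEIJPEN, H. A. VAN DER VORST, AND J. MODERSITZKI, *Differences in the effects of rounding errors in Krylov solvers for symmetric indefinite linear systems*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 726–751.

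[12] G. SZEGŐ, *Orthogonal Polynomials*, 4th ed., AMS, Providence, RI, 1975.
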